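# Splitting for Vector Variational Inequalities: Polynomial Complexity under Cocoercivity, Exhaustive Search under Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vector proximal gradient method is carried over to vector variational inequalities, where there is no objective function to decrease. A solution is assumed to exist, but no solvable scalarization is known in advance. For cocoercive operators, an anchored splitting method reaches residual $\varepsilon$ after $\mathcal O(\varepsilon^{-4})$ operator evaluations, with no explicit dependence on the number $m$ of criteria or on the ordering cone. A cutting-plane variant, given bounds on the initial data, needs $\mathcal O(m\,\varepsilon^{-2}\log(1/\varepsilon))$ evaluations. No deterministic method achieves one exponent smaller than $2$ for all $m$. For unconstrained problems that are only monotone and Lipschitz continuous, the deterministic complexity in high dimension is $\Theta(\varepsilon^{-m})$, with constants depending on the cone. Trying every weight on a grid is then optimal. Thus two operator classes with the same scalar complexity are exponentially far apart in the vector setting.

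**2020 Mathematics Subject Classification:** 47H05, 49J40, 90C29, 90C60

**Keywords:** Cocoercivity, Oracle complexity, Splitting method, Vector variational inequality.

## 1 Introduction

Multicriteria equilibrium problems lead to the vector variational inequality introduced by Giannessi [9]. Given $A:\mathbb R^n\to\mathbb R^{m\times n}$ and a $\mathcal K$-convex function $H:\mathbb R^n\to\mathbb R^m\cup\{+\infty_{\mathcal K}\}$, it asks for $x\in\operatorname{dom}(H)$ such that

$$A(x)(u-x)+H(u)-H(x)\notin-\operatorname{int}(\mathcal K),\qquad\forall u\in\operatorname{dom}(H).\tag{1}$$

Here $\mathcal K\subset\mathbb R^m$ is a closed, convex and pointed cone with nonempty interior. If $A$ is the Jacobian of a $\mathcal K$-convex function $G$, the solutions of (1) are the weakly efficient points of $G+H$.

A point solves (1) exactly when it solves the scalar variational inequality obtained from some weighting of the criteria [14]. On a compact feasible set with continuous data, any weight will do. On an unbounded set, almost every weight may give an unsolvable problem. For example, for the constant operators $1$ and $-1$ on the real line, only equal weights work. This difficulty is a main reason for studying methods that choose their own weights.

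In vector optimization, such methods include steepest descent [8, 10], the proximal point method [3], and the proximal gradient splitting method of Bello-Cruz, Melo and Serra [2]. The analysis in [2] rests on the decrease of $G+H$ and on the existence of a point that dominates all iterates. The accelerated method in [20] is also analyzed through objective values. The lower bounds in [19] come from lifting hard scalar instances. Proximal and extragradient schemes for vector variational inequalities and equilibrium problems have been analyzed asymptotically [5, 13]. We are not aware of earlier complexity bounds for (1) in which a solvable weight has to be found.

The scalar case is well understood. Let $m=1$ and $H=0$, and suppose that a zero lies within distance $d$ of the initial point. Then $\Theta(Ld/\varepsilon)$ evaluations are necessary and sufficient to reach residual $\varepsilon$. This holds both for $1/L$-cocoercive operators and for monotone $L$-Lipschitz operators [6, 16, 18, 22].

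This paper asks whether the splitting idea of [2] can find a solvable weight when there is no objective function. The answer depends on the operator class. For $H=0$, $m\ge2$ and a solution within distance $d$, the numbers of evaluations are as follows.

| Operators | Sufficient | Necessary |
|---|---|---|
| Cocoercive, uniformly in $m$ | $\mathcal O((Ld/\varepsilon)^4)$ | $\Omega((Ld/\varepsilon)^2)$ |
| Cocoercive, fixed cone | $\mathcal O(m(Ld/\varepsilon)^2\log(Ld/\varepsilon))$ | $\Omega((Ld/\varepsilon)^{2(m-1)/(m+1)})$ |
| Monotone and Lipschitz, fixed cone | $\mathcal O((Ld/\varepsilon)^m)$ | $\Omega((Ld/\varepsilon)^m)$ |

The lower bounds concern deterministic methods in sufficiently high dimension. All three methods use $L$, and the last two also use $d$. The two cocoercive upper bounds are proved for general $H$, in terms of an initial gap. The first method uses the subproblem of [2] with one change: the model is compared with the initial point instead of the current one.

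**Organization of the paper.** Section 2 fixes the assumptions and collects the tools. Section 3 studies the anchored subproblem and a scalar procedure. Section 4 presents the methods for cocoercive operators and their complexity. Section 5 proves the lower bounds and the matching upper bound for monotone operators. Section 6 discusses what remains open.

## 2 Notation and Basic Results

We follow the setting of [2]. Let $C\subset\mathcal K^*\setminus\{0\}$ be a compact set generating the dual cone $\mathcal K^*$, and let $W:=\operatorname{conv}(C)$. Fix $\zeta\in\operatorname{int}(\mathcal K)$ and $\delta_1$ with

$$0<\delta_1\le\langle\zeta,w\rangle\le1,\qquad\forall w\in W.$$

By the *multicriteria case* we mean $\mathcal K=\mathbb R^m_+$, with $C$ the canonical basis, $\zeta=(1,\dots,1)$ and $\delta_1=1$.

Write $A_w(x):=A(x)^\top w$ for $w\in\mathbb R^m$. For $w\in W$, let $h_w:=\langle H(\cdot),w\rangle$, with value $+\infty$ outside $\operatorname{dom}(H)$. We assume that $h_w$ is proper, convex and lower semicontinuous for every $w\in C$, and hence for every $w\in W$. Define

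$$T_w:=A_w+\partial h_w,\qquad\operatorname{res}(x):=\inf_{w\in W}\operatorname{dist}(0,T_w(x)).$$

When $A$ is a Jacobian, the optimal value of the subproblem of [2] at $x$ with stepsize $\alpha$ lies in $[-\alpha\operatorname{res}(x)^2/2,\,0]$. So the residual controls the stopping measure used there.

We consider two assumptions.

**(A1)** For every $w\in C$, the operator $A_w$ is monotone and $L$-Lipschitz.

**(A2)** For every $w\in C$ and all $x,y$, we have $\langle A_w(y)-A_w(x),y-x\rangle\ge\frac1L\|A_w(y)-A_w(x)\|^2$.

Both extend to $w\in W$ by convexity, and (A2) implies (A1). The two are equivalent for Jacobians of $\mathcal K$-convex functions, by the Baillon–Haddad theorem [1].

The following classical results will be used.

**Lemma 2.1**

(i) ([7]) *If $X$ is convex and $\varphi:X\times W\to\mathbb R$ is convex in its first argument and affine in its second, then $\inf_X\max_W\varphi=\max_W\inf_X\varphi$.*

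(ii) ([11]) *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

(iii) ([21]) *A nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

The next lemma is the usual scalarization of (1).

**Lemma 2.2** *A point $x\in\operatorname{dom}(H)$ solves* (1) *if and only if $0\in T_w(x)$ for some $w\in W$.*

*Proof.* Condition (1) says that $\max_{w\in W}\langle A(x)(u-x)+H(u)-H(x),w\rangle\ge0$ for all $u\in\operatorname{dom}(H)$. By Lemma 2.1(i), this holds if and only if a single $w$ works for all $u$, that is, $-A_w(x)\in\partial h_w(x)$. ■

The following inequality is also known. It expresses the property behind the Brézis–Haraux theorem on the range of a sum of monotone operators [1, 4].

**Lemma 2.3** *Under* (A2), *for all $w\in W$ and $x,y,v\in\mathbb R^n$,*

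$$\langle A_w(y)-A_w(x),v\rangle\ge-\frac L4\|v-(y-x)\|^2.$$

*Proof.* With $g:=A_w(y)-A_w(x)$, the left side is at least $\|g\|^2/L+\langle g,v-(y-x)\rangle$. Minimize this expression over $g$. ■

## 3 An Anchored Regularization and a Scalar Procedure

In Sections 3 and 4 we assume (A2) and that (1) has a solution $x^*$. Let $w^*\in W$ satisfy $0\in T_{w^*}(x^*)$, and fix $x^0\in\operatorname{dom}(H)$. For $y\in\mathbb R^n$ and $z\in\operatorname{dom}(H)$, set

$$\psi_w(y,z):=\langle A(y)(z-x^0)+H(z)-H(x^0),w\rangle,\qquad\theta_w(y,z):=\psi_w(y,z)+\frac L2\|z-y\|^2.$$

Both functions are affine in $w$. The initial gap is

$$\Delta:=\frac L2\|x^*-x^0\|^2-\psi_{w^*}(x^*,x^*).$$

The point $x^*$ minimizes $\psi_{w^*}(x^*,\cdot)$, which vanishes at $x^0$. Hence $0\le\Delta<+\infty$. If $H=0$, then $\Delta=L\|x^*-x^0\|^2/2$.

The next result takes the place of a lower bound on the objective function.

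**Lemma 3.1** *For all $w\in W$, $x,y\in\mathbb R^n$ and $z\in\operatorname{dom}(H)$, the following hold:*

(i) $\theta_w(y,z)\ge\psi_w(x,z)-\frac L2\|x-x^0\|^2$;

(ii) $\theta_{w^*}(y,z)\ge-\Delta$.

*Proof.* Lemma 2.3 with $v=z-x^0$ gives

$$\psi_w(y,z)-\psi_w(x,z)\ge-\frac L4\|(z-y)+(x-x^0)\|^2\ge-\frac L2\|z-y\|^2-\frac L2\|x-x^0\|^2,$$

which is (i). For (ii), take $(x,w)=(x^*,w^*)$ and use $\psi_{w^*}(x^*,z)\ge\psi_{w^*}(x^*,x^*)$. ■

Define the anchored forward-backward step by

$$p(y):=\arg\min_{z\in\operatorname{dom}(H)}\ \max_{w\in C}\theta_w(y,z).\tag{2}$$

The objective, extended by $+\infty$, is proper, lower semicontinuous and strongly convex. So $p(y)$ is well defined. By Lemma 2.1(i), there is $w\in W$ such that

$$\max_{w'\in W}\theta_{w'}(y,p(y))=\theta_w(y,p(y))=\min_z\theta_w(y,z).\tag{3}$$

We call such a $w$ a *multiplier* of (2).

**Lemma 3.2** *If $w$ is a multiplier of* (2), *then*

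$$\psi_w(y,z)\ge-\Delta+\frac L2\left(\|z-p(y)\|^2-\|z-y\|^2\right),\qquad\forall z\in\operatorname{dom}(H).$$

*Proof.* Strong convexity and (3) give $\theta_w(y,z)\ge\theta_{w^*}(y,p(y))+\frac L2\|z-p(y)\|^2$. Now apply Lemma 3.1(ii). ■

For a fixed weight we use Halpern's iteration [12] on the scalar forward-backward map.

---

**Scalar Procedure**

**Step 0.** Input $w\in W$ and an integer $N\ge1$. Set $y^0=x^0$.

**Step 1.** For $k=0,\dots,N-1$, compute

$$z^k=\arg\min_z\theta_w(y^k,z),\qquad y^{k+1}=\frac{x^0+(k+1)z^k}{k+2}.$$

**Step 2.** Output $SP(w,N):=(y^{N-1},z^{N-1})$.

**end**

---

The procedure evaluates $A$ at $N$ points. Its analysis uses the known potential for Halpern's iteration [6, 16, 18], arranged so that $T_w$ need not have a zero.

**Proposition 3.3** *Let $(y,z)=SP(w,N)$. Then:*

(i) $\operatorname{dist}(0,T_w(z))\le L\|y-z\|$;

(ii) $\theta_w(y,z)\le-\frac{LN}2\|y-z\|^2$;

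(iii) *if $a,\delta\ge0$ satisfy $\theta_w(y',z')\ge-a-\delta\|z'-x^0\|$ for all $y'\in\mathbb R^n$ and $z'\in\operatorname{dom}(H)$, then*

$$\max\Big\{L\|y-z\|,\ \frac LN\|z-x^0\|\Big\}\le2\delta+\sqrt{\frac{2La}N}.$$

*Proof.* Translate so that $x^0=0$, and let $e^k:=y^k-z^k$. The optimality condition for $z^k$ is

$$Le^k-A_w(y^k)\in\partial h_w(z^k).\tag{4}$$

(i) The vector $Le^k-A_w(y^k)+A_w(z^k)$ belongs to $T_w(z^k)$. Its norm is at most $L\|e^k\|$, because $I-A_w/L$ is nonexpansive by (A2).

(ii) The map $y^k\mapsto z^k$ is the composition of $I-A_w/L$ with a proximal map, so it is nonexpansive. This means

$$\langle e^{k+1}-e^k,y^{k+1}-y^k\rangle\ge\tfrac12\|e^{k+1}-e^k\|^2.$$

The update rule gives

$$y^{k+1}-y^k=-\frac{y^{k+1}}{k+1}-e^k=-\frac{y^k+(k+1)e^k}{k+2}.$$

Use the first expression in the product with $e^{k+1}$ and the second in the product with $e^k$. After multiplication by $(k+1)(k+2)$, the inequality says that

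$$(k+1)\Big(\frac k2\|e^k\|^2+\langle e^k,y^k\rangle\Big)$$

is nonincreasing in $k$. It vanishes at $k=0$, so $\langle e^k,y^k\rangle\le-\frac k2\|e^k\|^2$. By (4) and the subgradient inequality, $\psi_w(y^k,z^k)\le L\langle e^k,z^k\rangle$. Therefore

$$\theta_w(y^k,z^k)\le-\frac{L(k+1)}2\|e^k\|^2,\qquad0\le k<N.\tag{5}$$

(iii) Let $\mu:=\max_{k<N}\sqrt{k+1}\,\|e^k\|$. The update rule implies $(k+1)z^k=-\sum_{j=0}^k(j+1)e^j$, and hence $\|z^k\|\le\mu\sqrt N$. Applying (5) at an index attaining $\mu$ yields $L\mu^2/2\le a+\delta\mu\sqrt N$. Thus

$$L\mu/\sqrt N\le2\delta+\sqrt{2La/N}.$$

Both quantities in the statement are at most $L\mu/\sqrt N$. ■

## 4 The Splitting Method and Its Complexity

The method first builds a weight by averaging the multipliers of (2). It then passes that weight to the scalar procedure.

---

**Anchored Vector Splitting Method (AVSM)**

**Step 0.** Input $x^0\in\operatorname{dom}(H)$ and an integer $M\ge1$.

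**Step 1.** For $k=0,\dots,M-1$, compute $x^{k+1}=p(x^k)$ and a multiplier $w^k$ of this subproblem.

**Step 2.** Set $\bar w=\frac1M\sum_{k=0}^{M-1}w^k$, compute $(\bar y,\bar z)=SP(\bar w,M(M+1))$, and output $\bar z$.

**end**

---

Three features deserve mention. First, the method does not use $\Delta$, $x^*$ or $w^*$. Second, (2) has the same form as the subproblem of [2], with a different constant vector inside the maximum. A change of that vector, based on objective values, is also the key device in [20]. Third, the points $x^k$ need not approach a solution. They serve only to produce the weight.

The following proposition can be viewed as a constructive form of the Brézis–Haraux argument.

**Proposition 4.1** *For all $y\in\mathbb R^n$ and $z\in\operatorname{dom}(H)$,*

$$\theta_{\bar w}(y,z)\ge-\frac{(M+1)\Delta}2-\sqrt{\frac{2L\Delta}M}\,\|z-x^0\|.$$

*Proof.* Since $\psi_w(\cdot,x^0)=0$, Lemma 3.2 with $z=x^0$ gives, by induction,

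$$\frac L2\|x^k-x^0\|^2\le k\Delta.\tag{6}$$

Combining Lemma 3.1(i) at $x=x^k$ with Lemma 3.2 and (6), we obtain

$$\theta_{w^k}(y,z)\ge-(k+1)\Delta+\frac L2\left(\|z-x^{k+1}\|^2-\|z-x^k\|^2\right).$$

The left side is affine in the weight. Averaging over $k=0,\dots,M-1$ gives

$$\theta_{\bar w}(y,z)\ge-\frac{(M+1)\Delta}2+\frac L{2M}\left(\|z-x^M\|^2-\|z-x^0\|^2\right).$$

The last bracket is at least $-2\|x^M-x^0\|\,\|z-x^0\|$. The result follows from (6) with $k=M$. ■

We can now state the first main result.

**Theorem 4.2** *Assume* (A2) *and that* (1) *has a solution. The AVSM evaluates $A$ at most $M(M+2)$ times, and its output satisfies*

$$\operatorname{res}(\bar z)\le\operatorname{dist}(0,T_{\bar w}(\bar z))\le4\sqrt{L\Delta/M}.$$

*In particular, residual $\varepsilon\le\sqrt{L\Delta}$ is reached with $\mathcal O(L^2\Delta^2/\varepsilon^4)$ evaluations, where the implied constant is absolute.*

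*Proof.* Step 1 uses $M$ evaluations and Step 2 uses $N=M(M+1)$. By Proposition 4.1, Proposition 3.3(iii) applies with $a=(M+1)\Delta/2$ and $\delta=\sqrt{2L\Delta/M}$. Together with Proposition 3.3(i), it gives the bound $(2\sqrt2+1)\sqrt{L\Delta/M}$. ■

When the scalar procedure fails to produce a small residual, its output separates the weight used from $w^*$. For few criteria, this can be exploited by the classical method of centers of gravity [17]. The next bound counts evaluations of $A$ only, and not the cost of computing centroids.

**Theorem 4.3** *Assume* (A2) *and that* (1) *has a solution. Suppose that finite bounds $\bar\Delta\ge\Delta$ and $\Gamma\ge\operatorname{dist}(0,T_{w^*}(x^0))$ are known, and let $0<\varepsilon^2\le L\bar\Delta$. Then a point of residual at most $\varepsilon$ can be found with at most*

$$1+\frac{5L\bar\Delta}{\varepsilon^2}\left(1+3m\ln\Big(1+\frac{10\Gamma^2}{\varepsilon^2}\Big)\right)$$

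*evaluations. If $H=0$ and $\|x^*-x^0\|\le d$, one may take $\bar\Delta=Ld^2/2$ and $\Gamma=Ld$.*

*Proof.* Let $N:=\lceil4L\bar\Delta/\varepsilon^2\rceil\le5L\bar\Delta/\varepsilon^2$. One evaluation determines the set

$$W_0:=\{w\in W\mid\psi_w(x^0,z)\ge-\Gamma\|z-x^0\|,\ \forall z\in\operatorname{dom}(H)\},$$

which is compact, convex and contains $w^*$. In round $j$, let $w^j$ be the centroid of $W_j$ and compute $(y,z)=SP(w^j,N)$. If $L\|y-z\|\le\varepsilon$, output $z$, which has the required residual by Proposition 3.3(i). Otherwise set

$$W_{j+1}:=\{w\in W_j\mid\theta_w(y,z)\ge\theta_{w^j}(y,z)\}.$$

Consider an unsuccessful round. Proposition 3.3(ii) gives $\theta_{w^j}(y,z)<-2\bar\Delta$. By Lemma 3.1(i) with $x=x^0$, every $w\in W_0$ satisfies the hypothesis of Proposition 3.3(iii) with $a=0$ and $\delta=\Gamma$. Hence $\|z-x^0\|\le2\Gamma N/L$, and

$$\theta_w(y,z)\ge-10\Gamma^2\bar\Delta/\varepsilon^2,\qquad\forall w\in W_0.$$

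Let $\eta:=(1+10\Gamma^2/\varepsilon^2)^{-1}$ and $W':=(1-\eta)w^*+\eta W_0$. The last inequality and Lemma 3.1(ii) give $\theta_w(y,z)\ge-2\bar\Delta$ on $W'$. So $W'$ survives every cut, and the cutting function is not constant on $W_j$.

Measure volumes in the affine hull of $W_0$. After $J$ unsuccessful rounds, Lemma 2.1(ii) gives $\eta^m\le(1-1/e)^J$. Thus $J\le3m\ln(1/\eta)$. ■

## 5 Lower Bounds and the Monotone Case

In this section $H=0$, the initial point is the origin, and $m\ge2$. A *method with $k$ evaluations* knows $n$, $C$, $L$ and $d$. It chooses points $v^0,\dots,v^{k-1}$ in turn, receives the whole matrix $A(v^j)$ after each choice, and outputs $v^k$. Each choice is an arbitrary deterministic function of the earlier answers.

Let $\mathcal R_1(k)$ be the infimum, over such methods, of the worst-case value of $\operatorname{res}(v^k)$. The worst case ranges over all $n$ and all problems that satisfy (A1) and have a solution of norm at most $d$. Define $\mathcal R_2(k)$ in the same way with (A2). By rescaling, both quantities are proportional to $Ld$. It is therefore enough to prove a lower bound for one convenient pair $(L,d)$.

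The second main result determines $\mathcal R_1$.

**Theorem 5.1** *There are $c_1,c_2>0$, depending only on $C$, such that*

$$c_1\,Ld\,k^{-1/m}\le\mathcal R_1(k)\le c_2\,Ld\,k^{-1/m},\qquad\forall k\ge1.$$

*In the multicriteria case one may take $c_1=1/(2000m^2)$.*

For example, residual $Ld/(4000m^2)$ in the multicriteria case requires at least $2^m$ evaluations under (A1). Under (A2), Theorem 4.2 reaches it with a number of evaluations polynomial in $m$.

We first introduce coordinates for the weights. Since $\mathcal K$ is pointed, the base

$$\mathcal B:=\{w\in\mathcal K^*\mid\langle\zeta,w\rangle=1\}$$

is a compact convex set of dimension $m-1$. Take a linear map $a:\mathbb R^m\to\mathbb R^{m-1}$ whose kernel is spanned by a relative interior point of $\mathcal B$. After multiplying $a$ by a large constant,

$$\tau(w):=a(w)/\langle\zeta,w\rangle\quad\text{satisfies}\quad\tau(W)\supset[-1,1]^{m-1}.\tag{7}$$

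Let $\kappa:=\max_{w\in C}\|a(w)\|_\infty$. In the multicriteria case we take $a(w)_i=2(m-1)w_i-\sum_jw_j$, so that $\kappa=2m-3$.

The next lemma is the resisting-oracle argument of [17], in a form that allows a solution to be placed after the method has finished.

**Lemma 5.2** *Let $Z$ be a real Hilbert space, $V_0\subset Z$ a finite-dimensional subspace, and $\Phi:Z\to Z$ a map. Let $B_w:Z\to Z$ depend linearly on $w\in\mathbb R^m$ and satisfy*

$$B_w(z)\in V_0+\operatorname{span}\{z,\Phi(z)\}.$$

*For every method with $k$ evaluations there are points $z^j\in V_j$, $0\le j\le k$, where $V_{j+1}:=V_j+\operatorname{span}\{\Phi(z^j)\}$, with the following property.*

*Suppose that operators $\tilde B_w$ on $Z$, linear in $w$, satisfy* (A1) *or* (A2) *and agree with $B_w$ at $z^0,\dots,z^k$. Suppose also that $\tilde B_{w^*}(z^*)=0$ for some $w^*\in W$ and $\|z^*\|\le d$. Then, on some problem of the corresponding class,*

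$$\operatorname{res}(v^k)=\min_{w\in W}\|B_w(z^k)\|.$$

*Proof.* Let $n:=\dim V_0+2k+3$, and start with any linear isometry $U:V_0\to\mathbb R^n$. Suppose that $U$ is defined on $V_j$ when the method chooses $v^j$. Let $z^j\in V_j$ be such that $Uz^j$ is the orthogonal projection of $v^j$ onto $UV_j$. If $V_{j+1}\ne V_j$, extend $U$ by sending a unit vector of $V_{j+1}\cap V_j^\perp$ to a unit vector orthogonal to $UV_j$ and to $v^0,\dots,v^j$. For $j<k$, report the values $UB_w(z^j)$.

Finally, extend $U$ in the same way to $Y:=V_{k+1}+\operatorname{span}\{z^*\}$. The choice of $n$ leaves room for all these extensions. By construction, $U^*v^j=z^j$ for every $j$.

Define $A_w:=U\Pi_Y\tilde B_wU^*$, where $\Pi_Y$ is the orthogonal projection onto $Y$. These operators inherit (A1) or (A2), and $A_{w^*}(Uz^*)=0$. Moreover $A_w(v^j)=UB_w(z^j)$ for $0\le j\le k$. So the reported answers are correct, and the residual of $v^k$ is as stated. ■

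The hard problem has two parts. The first is a linear system whose solution encodes the weight as one of $q^{m-1}$ orthonormal vectors. The second makes each of these vectors cost about $q$ evaluations to test, on average.

Fix an integer $q\ge16$. Let $E:=\mathbb C^{q^{m-1}}$, regarded as a real Euclidean space, with coordinates indexed by $\nu\in\{0,\dots,q-1\}^{m-1}$. Put $J:=2(m-1)q$. For $s=(s_0,\dots,s_J)\in E^{J+1}$, let $Ps:=s_J$.

**Lemma 5.3** *There are $b\in E^{J+1}$ and invertible linear maps $\mathcal L_\tau$ on $E^{J+1}$, affine in $\tau\in\mathbb R^{m-1}$, such that:*

(i) $\|\mathcal L_\tau\|\le2+2\|\tau\|_\infty$ *and* $\|P\mathcal L_\tau^{-1}\|\le\sqrt{J+1}$;

(ii) $\|\mathcal L_\tau^{-1}b\|^2=J+1$, *and $u(\tau):=P\mathcal L_\tau^{-1}b$ is a unit vector;*

(iii) *the set $\{u(\tau)\mid\tau\in[-1,1]^{m-1}\}$ contains an orthonormal family $\mathcal U$ of $q^{m-1}$ vectors.*

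*Proof.* Write $j\in\{1,\dots,J\}$ as $j=2q(i-1)+l$, with $1\le i\le m-1$ and $1\le l\le2q$. Let $\Lambda_j$ be the diagonal matrix whose entry at $\nu$ is $\tau_i$ if $l\le2\nu_i$, and zero otherwise. With $\mathrm i$ the imaginary unit, define

$$(\mathcal L_\tau s)_0:=s_0,\qquad(\mathcal L_\tau s)_j:=(I-\mathrm i\Lambda_j)s_j-(I+\mathrm i\Lambda_j)s_{j-1}.$$

The bound on $\|\mathcal L_\tau\|$ is immediate. The system $\mathcal L_\tau s=f$ is solved by $s_0=f_0$ and

$$s_j=(I-\mathrm i\Lambda_j)^{-1}(I+\mathrm i\Lambda_j)s_{j-1}+(I-\mathrm i\Lambda_j)^{-1}f_j.$$

The matrix acting on $s_{j-1}$ is unitary, and the one acting on $f_j$ has norm at most one. Hence $\|s_J\|\le\sum_j\|f_j\|\le\sqrt{J+1}\,\|f\|$, which proves (i).

Take $b:=(b_0,0,\dots,0)$ with $b_0:=q^{-(m-1)/2}(1,\dots,1)$. Every block of $\mathcal L_\tau^{-1}b$ is then a unit vector, which proves (ii). Moreover

$$u(\tau)_\nu=q^{-(m-1)/2}\prod_{i=1}^{m-1}\xi_i^{\nu_i},\qquad\xi_i:=\Big(\frac{1+\mathrm i\tau_i}{1-\mathrm i\tau_i}\Big)^2.$$

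As $\tau_i$ runs over $[-1,1]$, the number $\xi_i$ covers the unit circle. Choosing the $\xi_i$ among the $q$-th roots of unity gives the Fourier basis, which proves (iii). ■

For the second part, let $\mathcal H$ be the space of square-summable sequences $x=(x_0,x_1,\dots)$ in $E$. Put $\sigma:=q^{-1/2}$ and $r:=\sqrt{1-\sigma^2}$. For $x\in\mathcal H$ and $u\in E$, define

$$Sx:=(0,x_0,x_1,\dots),\qquad\iota u:=(u,0,0,\dots),\qquad Qu:=\sigma(u,ru,r^2u,\dots),$$

and let $R:=rS+\sigma\iota Q^*$. The map $Q$ is an isometry, with $Q^*S=rQ^*$ and $Q^*\iota=\sigma I$. Consequently

$$\|Rx\|^2=r^2\|x\|^2+\sigma^2\|Q^*x\|^2\le\|x\|^2,\qquad RQ=Q,\qquad Q^*R=Q^*.\tag{8}$$

The next lemma shows that mixing several vectors of $\mathcal U$ in one query does not help to approximate all the vectors $Qu$.

**Lemma 5.4** *Let $X_0:=\iota E$ and $X_{j+1}:=X_j+\operatorname{span}\{Sx^j\}$, where $x^j\in X_j$ is arbitrary. If $k\le q^m/8$, there is $u\in\mathcal U$ such that*

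$$\langle x,Qu\rangle\le\|x\|/2,\qquad\forall x\in X_k.$$

*Proof.* Since $S^*X_0=\{0\}$ and $S^*S=I$, induction gives $S^*X_{j+1}\subset X_j$. Start from an orthonormal basis of $X_0$, and add a unit vector of $X_{j+1}\cap X_j^\perp$ whenever the dimension grows. Each element $e$ of the resulting basis of $X_k$ is finitely supported and satisfies $\langle e,(S^*)^le\rangle=0$ for all $l\ge1$. Therefore

$$\sum_{i,j\ge0}r^{|i-j|}\langle e_i,e_j\rangle=1.$$

Using the identity

$$r^{|i-j|}=r^{i+j}+\sigma^2\sum_{l=1}^{\min\{i,j\}}r^{i-l}r^{j-l},$$

we can rewrite this as

$$\Big\|\sum_{i\ge0}r^ie_i\Big\|^2+\sigma^2\sum_{l\ge1}\Big\|\sum_{i\ge l}r^{i-l}e_i\Big\|^2=1.$$

Thus $\|Q^*e\|^2\le\sigma^2=1/q$. This is a form of the maximum principle for inner functions. By Bessel's inequality,

$$\sum_{u\in\mathcal U}\|\Pi_{X_k}Qu\|^2=\sum_e\sum_{u\in\mathcal U}\langle Q^*e,u\rangle^2\le\frac{\dim X_k}q\le\frac{2q^{m-1}+k}q.$$

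Hence some $u\in\mathcal U$ satisfies $\|\Pi_{X_k}Qu\|^2\le2/q+k/q^m\le1/4$. ■

*Proof of the lower bound in Theorem 5.1.* Let $q:=\lceil16k^{1/m}\rceil\le17k^{1/m}$. Then $q\ge16$ and $k\le q^m/8$. We work with

$$L:=6+2\kappa,\qquad d:=7\sqrt{2mq},$$

and we shall use the inequality $J+1+q\le2mq$.

*The operators.* Let $D\subset\mathcal H$ be the closed ball of radius $\sigma/2$ about the origin, and let $\Pi_D$ be the metric projection onto it. On $Z:=E^{J+1}\times E^{J+1}\times\mathcal H$, define

$$F_\tau(s,y,x):=\big(\mathcal L_\tau^*y+P^*x_0,\ \ b-\mathcal L_\tau s,\ \ x-Rx+\Pi_D(x)-\iota Ps\big).\tag{9}$$

This operator is the sum of a constant, two skew-adjoint linear maps, $I-R$ and $\Pi_D$. By (8) and Lemma 5.3(i), it is monotone and $(6+2\|\tau\|_\infty)$-Lipschitz. The same is true with any nonempty closed convex set in place of $D$.

Since $F_\tau$ is affine in $\tau$, the operators $B_w:=\langle\zeta,w\rangle F_{\tau(w)}$ extend linearly to all $w\in\mathbb R^m$. They satisfy (A1).

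*The residual is large everywhere.* Let $\rho_2$ and $\rho_3$ be the last two components of (9). Lemma 5.3(i) gives

$$\|Ps-u(\tau)\|\le\sqrt{J+1}\,\|\rho_2\|.$$

By (8), $Q^*\rho_3=Q^*\Pi_D(x)-\sigma Ps$. Hence $\|Ps\|\le\frac12+\sqrt q\,\|\rho_3\|$. Since $u(\tau)$ is a unit vector,

$$\tfrac12\le\sqrt{J+1}\,\|\rho_2\|+\sqrt q\,\|\rho_3\|.$$

The Cauchy–Schwarz inequality now yields

$$\|B_w(z)\|\ge\frac{\delta_1}{2\sqrt{2mq}},\qquad\forall z\in Z,\ w\in W.\tag{10}$$

*A modification that the method does not see.* The vector $\Pi_D(x)$ is a multiple of $x$. So Lemma 5.2 applies with

$$V_0:=E^{J+1}\times E^{J+1}\times\iota E,\qquad\Phi(s,y,x):=(0,0,Sx).$$

The third components of the resulting points $z^0,\dots,z^k$ lie in a space $X_k$ of the form in Lemma 5.4. Let $u\in\mathcal U$ be given by that lemma. Define $\tilde F_\tau$ and $\tilde B_w$ by replacing $D$ with

$$\tilde D:=\operatorname{conv}(D\cup\{\sigma Qu\}).$$

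For $x\in X_k\setminus D$, we have

$$\langle x-\Pi_D(x),\ \sigma Qu-\Pi_D(x)\rangle=\sigma\Big(\|x\|-\frac\sigma2\Big)\Big(\frac{\langle x,Qu\rangle}{\|x\|}-\frac12\Big)\le0.$$

It follows that $\Pi_{\tilde D}=\Pi_D$ on $X_k$. Hence $\tilde B_w$ agrees with $B_w$ at $z^0,\dots,z^k$.

*The modified problem has a nearby solution.* By (7) and Lemma 5.3(iii), there is $w^*\in W$ such that $u=u(\tau)$ for $\tau=\tau(w^*)$. Define $x'\in\mathcal H$ by $x'_l:=-\sigma^2lr^lu$. Summing the series gives

$$\|x'\|^2=\frac{r^2(1+r^2)}{\sigma^2}\le\frac2{\sigma^2},\qquad Q^*x'=-\frac{r^2}\sigma u.$$

Also $x'-rSx'=\sigma^2\iota u-\sigma Qu$. Therefore $(I-R)x'=\iota u-\sigma Qu$.

The vector $g:=x'+4Qu/\sigma$ satisfies $\langle g,\sigma Qu\rangle\ge3\ge\frac\sigma2\|g\|$. So $g$ is an outer normal to $\tilde D$ at $\sigma Qu$. For $\bar x:=\sigma Qu+g$, we obtain from this and (8) that

$$\Pi_{\tilde D}(\bar x)=\sigma Qu,\qquad(I-R)\bar x=\iota u-\sigma Qu,\qquad\|\bar x\|\le7\sqrt q,\qquad\|\bar x_0\|\le5.$$

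Let $\bar s:=\mathcal L_\tau^{-1}b$ and $\bar y:=-(P\mathcal L_\tau^{-1})^*\bar x_0$. Then $z^*:=(\bar s,\bar y,\bar x)$ is a zero of $\tilde F_\tau$, and

$$\|z^*\|^2\le26(J+1)+49q\le d^2.$$

Lemma 5.2 and (10) now give

$$\mathcal R_1(k)\ge\frac{\delta_1}{2\sqrt{2mq}}=\frac{\delta_1Ld}{28mq(6+2\kappa)}\ge\frac{\delta_1}{476m(6+2\kappa)}\,Ld\,k^{-1/m}.$$

In the multicriteria case, $\delta_1=1$ and $6+2\kappa=4m$, which gives the stated constant. ■

For the upper bound we need the scalar rate of [15, 22]. We include the proof for the fast extragradient method of Lee and Kim [15].

**Lemma 5.5** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L'$-Lipschitz, with $F(\bar z)=0$. Starting from $z^0=0$, one can compute with $2j$ evaluations a point $z^j$ such that $\|F(z^j)\|\le2L'\|\bar z\|/j$.*

*Proof.* Write $g^j:=F(z^j)/L'$ and $t:=j/(j+1)$. Set

$$\hat z^j:=t(z^j-g^j),\qquad\hat g^j:=F(\hat z^j)/L',\qquad z^{j+1}:=tz^j-\hat g^j.$$

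Then

$$j(z^{j+1}-z^j)=-z^{j+1}-(j+1)\hat g^j,\qquad(j+1)(z^{j+1}-z^j)=-z^j-(j+1)\hat g^j.$$

Monotonicity, followed by the Lipschitz bound $\|g^{j+1}-\hat g^j\|\le\|tg^j-\hat g^j\|$, gives

$$(j+1)\langle g^{j+1},z^{j+1}\rangle-j\langle g^j,z^j\rangle\le(j+1)^2\langle tg^j-g^{j+1},\hat g^j\rangle\le\frac{j^2\|g^j\|^2-(j+1)^2\|g^{j+1}\|^2}2.$$

Summing and using monotonicity again, we get $\frac j2\|g^j\|^2\le-\langle g^j,z^j\rangle\le-\langle g^j,\bar z\rangle$. ■

*Proof of the upper bound in Theorem 5.1.* Below, $\gamma$ and $c$ depend only on $C$ and the fixed vector $\zeta$. Let $0<\varepsilon\le Ld$, and let $A_{w^*}(x^*)=0$ with $\|x^*\|\le d$ and $w^*\in\mathcal B$.

Since $C$ spans $\mathbb R^m$, there is $\gamma$ such that every $A_w$ is $\gamma L\|w\|$-Lipschitz. One evaluation determines the norm

$$|w|:=\|A_w(0)\|+\gamma Ld\|w\|.$$

This norm satisfies $\|A_w(x^*)\|\le|w|$ for all $w$. Also $|w^*|\le2\gamma Ld\|w^*\|\le cLd$.

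Choose a maximal $\varepsilon$-separated subset of $\{w\in\mathcal B\mid|w|\le cLd\}$ for this norm. By comparison of volumes, it has at most $(1+4cLd/\varepsilon)^{m-1}$ elements. One of them is within $\varepsilon$ of $w^*$, and hence satisfies $\|A_w(x^*)\|\le\varepsilon$.

For each element $w$, run $j:=\lceil6L'd/\varepsilon\rceil$ iterations of Lemma 5.5 with

$$F:=A_w+(\varepsilon/d)I,\qquad L':=L/\delta_1+\varepsilon/d.$$

Evaluate $A$ at each final point, and output the one with the least residual.

Consider the element close to $w^*$. The operator $F$ is continuous and $(\varepsilon/d)$-strongly monotone, so it has a zero $\bar z$. Since $\|F(x^*)\|\le2\varepsilon$, we have $\|\bar z\|\le3d$. Lemma 5.5 gives $\|F(z^j)\|\le\varepsilon$. Strong monotonicity then gives $\|z^j\|\le4d$, and so $\|A_w(z^j)\|\le5\varepsilon$.

Some multiple $\lambda w$ with $0<\lambda\le1$ belongs to $W$. The output therefore has residual at most $5\varepsilon$, after $\mathcal O((Ld/\varepsilon)^m)$ evaluations. This proves the bound for large $k$. For the remaining $k$, use $\operatorname{res}(0)\le Ld$. ■

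We conclude by showing that the exponent $2$ in Theorem 4.3 is the best one valid for all $m$. The construction combines a shift operator of the kind used for scalar lower bounds [18] with a covering argument.

**Theorem 5.6** *For all $k\ge1$,*

$$\mathcal R_2(k)\ge\frac{\delta_1}2\,Ld\,(k+2)^{-\frac12-\frac1{m-1}}.$$

*In particular, $\mathcal R_2(k)\ge Ld/(4\sqrt{k+2})$ in the multicriteria case with $m\ge1+\log_2(k+2)$.*

*Proof.* Take $L=d=1$ and $\beta:=(k+2)^{-1/(m-1)}$. Let $S$ be the right shift on the real space $\ell^2$, and let $e_0$ be its first basis vector. On $Z:=\mathbb R^{m-1}\times\ell^2$, define

$$\Phi(s,x):=(0,Sx+\beta e_0),\qquad B_w(z):=\tfrac12\langle\zeta,w\rangle(z-\Phi(z))-\tfrac12(a(w),0).$$

Apply Lemma 5.2 with $V_0:=\mathbb R^{m-1}\times\{0\}$, and write $z^j=(s^j,x^j)$. The vector $x^k-Sx^k-\beta e_0$ has at most $k+1$ nonzero entries, and they sum to $-\beta$. Thus

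$$\|B_w(z^k)\|\ge\frac{\delta_1\beta}{2\sqrt{k+1}},\qquad\forall w\in W.$$

Since $(k+1)\beta^{m-1}<1$, the balls of radius $\beta$ about $s^0,\dots,s^k$ do not cover the unit ball. Choose an uncovered point $s^*$ of the unit ball, and let $z^*:=(s^*,0)$. Then

$$\|\Phi(z^j)\|^2=\|x^j\|^2+\beta^2\le\|z^j-z^*\|^2,\qquad0\le j\le k.$$

The map $\Phi$ is nonexpansive. So Lemma 2.1(iii) provides a nonexpansive $\tilde\Phi$ with $\tilde\Phi(z^j)=\Phi(z^j)$ for all $j$ and $\tilde\Phi(z^*)=0$.

Define $\tilde B_w$ using $\tilde\Phi$ in place of $\Phi$. These operators satisfy (A2), because $(I-\tilde\Phi)/2$ is firmly nonexpansive. By (7), some $w^*\in W$ has $\tau(w^*)=s^*$, and then $\tilde B_{w^*}(z^*)=0$. Lemma 5.2 completes the proof. ■

## 6 Concluding Remarks

For cocoercive operators, the existence of one solution is enough for a splitting method to compute approximate solutions of (1) with polynomially many evaluations. No objective function, descent property or completeness assumption is needed. Under monotonicity and Lipschitz continuity alone, no deterministic method improves on enumerating the weights by more than a factor depending on the cone.

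Three questions remain open.

- The optimal exponent that is uniform in $m$ for cocoercive operators lies between $2$ and $4$.
- For fixed $m$, the cocoercive exponent is at least $2(m-1)/(m+1)$ and at most $2$.
- The guarantees concern residuals only. We do not prove that the outputs of the AVSM converge as $M\to\infty$, and a counterpart of the full convergence theorem of [2] would be of interest.
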